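# The Optimal Noise Floor for Derivative-Free Optimization with an Unknown Active Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a smooth convex black-box function on $\mathbb R^P$ whose values carry random noise of variance $\sigma^2$ and, in addition, arbitrary errors of size $\beta$. Hall and Carey's error bound for search in a learned $j$-dimensional active subspace stalls at $j\sigma+R\tau_j$ plus a subspace estimation error. Here $R$ is the initial distance to a minimizer and $\tau_j^2$ is the sum of the inactive eigenvalues. We propose Active Covariance Evolution Search (ACES), which removes all three terms without being told the subspace. Up to logarithms, its only floor is at most $\min_j\{j\beta+\sqrt{\beta R\tau_j}\}$, and its cost does not depend on $P$. The guarantee extends from sensitivity matrices to arbitrary seminorms, and we prove a matching lower bound for every seminorm of unknown orientation. A fully automated version, FACES, needs only a starting point, $R$ and a budget.

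## 1. Introduction

In this paper we determine how accurately a noisy convex function can be minimized from its values when the directions that matter most are unknown. We give an algorithm that reaches this accuracy, and a version of it that needs no tuning.

The objectives we have in mind are outputs of large simulations. Part of their error is random and can be averaged away. The rest comes from discretization, solver tolerances or chaotic dynamics, and returns unchanged when a run is repeated. We call the smallest optimization error that polynomially many evaluations can guarantee the *noise floor*.

### 1.1. Derivative-Free Optimization with Noise

We minimize $f:\mathbb R^P\to\mathbb R$ to accuracy $\epsilon$, starting from $x^{(0)}$. The $n$-th evaluation, at any point $x$, returns
$$f(x)+\xi_n+b_n. \tag{1}$$
Our assumptions are:

(i.) $f$ is convex, $\nabla f$ is $L$-Lipschitz, and the minimum $f^*$ is attained at a point $x^*$ with $\|x^*-x^{(0)}\|\le R$.

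(ii.) The $\xi_n$ are identically distributed with mean zero and variance at most $\sigma^2$, and each is independent of everything preceding it.

(iii.) The error $b_n$ may depend on $x$, $\xi_n$ and the past in any way, subject to $|b_n|\le\beta\max\{1,(f(x)-f^*)/\epsilon\}$.

The case $\beta=0$ is the additive model of [4, 9]. Put $\kappa=LR^2/\epsilon$. We assume $\kappa\ge1$, since otherwise $x^{(0)}$ is accurate enough. We write $\ell_0=\log(4P\kappa)$, use $c,C$ for absolute constants and $Z$ for a standard Gaussian vector, and let $\tilde O$ hide logarithms.

#### 1.1.1. Known Noise Floors

STARS [4] has error $O(PLR^2/M+P\sigma)$ after $M$ steps. For arbitrary bounded errors, simulated annealing [3] reaches $O(P\beta)$. Risteski and Li [18] showed that the floor for $G$-Lipschitz functions is $\min\{P\beta,P^{1/4}\sqrt{\beta GR}\}$ up to logarithms, and further isotropic classes are treated in [15].

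The strongest results we know for both kinds of noise together are recent. Obozov, Dvinskikh and Gasnikov [14, Theorem 5] tolerate $\beta\approx\epsilon/P$, up to logarithms, with $\tilde O(P^3G_0^2/\epsilon^2)$ evaluations, where $G_0$ bounds the root mean square of an observation. Loginov et al. [13, Theorem 4] tolerate $\beta\approx\epsilon/\sqrt{P\kappa}$ with $O(P\kappa(1+P\sigma^2/\epsilon^2))$ evaluations. All of these floors grow as a power of $P$.

### 1.2. Dimension Reduction via Active Subspaces

An active subspace [5] is spanned by the top $j$ eigenvectors of the sensitivity matrix $W$, the average of $\nabla f\nabla f^\top$ under a sampling density. Let $q_1\ge\dots\ge q_P$ be the eigenvalues and $\tau_j=\sqrt{q_{j+1}+\dots+q_P}$.

Hall and Carey [9] restrict STARS to this subspace (ASTARS), or to an estimate of it formed during $M_{\mathcal A}$ burn-in steps (FAASTARS). Their main result, FAASTARS Theorem 4, assumes that $j$ is identified correctly and that the eigenvectors are estimated to within $\delta$. With good estimates of $L$ and $\sigma$, it states an error bound of order
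$$\frac{jLR^2}{M-M_{\mathcal A}}+j\sigma+R\tau_j+\delta R\sqrt{q_1+\dots+q_j}. \tag{2}$$

The term $R\tau_j$ needs a repair. Its proof (ASTARS Corollary 4) bounds the inactive gradient at one point by its average, and this can fail. Take $f(x)=x_1^2+(x_2-a)_+^2$, a standard Gaussian density, $j=1$ and $x^{(0)}=(0,a+1)$. Then $R=1$ and $\tau_1\to0$ as $a\to\infty$, yet every ASTARS iterate has error at least $1$. We therefore read (2) under the pointwise condition
$$\nabla f(x)\nabla f(x)^\top\preceq W\quad\text{for all }x, \tag{3}$$
which makes that step valid.

Random embeddings [17, 19] exploit a low-dimensional subspace without learning it. Lattimore [10] treats convex functions of one unknown direction. Noise floors for functions that depend exactly on a subspace appear in [15], with algorithms that are given the subspace. To our knowledge, the floor for a general spectrum was not known.

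#### 1.2.1. Sensitivity Norms

Our main theorem does not require (3). Call a seminorm $\mathcal N$ a *sensitivity norm* of $f$ if
$$\mathcal N(w)\le\epsilon\ \Longrightarrow\ f(x^*+w)\le f^*+\epsilon,\qquad\text{and}\qquad\mathcal N(w)\le\sqrt{L\epsilon}\,\|w\|\ \text{ for all }w. \tag{4}$$
Every $f$ has one, for instance $\sqrt{L\epsilon}\,\|\cdot\|$. The second requirement costs nothing. If $\mathcal N_0$ meets the first, then by convexity of sublevel sets both are met by the smaller seminorm
$$\mathcal N(w)=\min_{w'}\{\mathcal N_0(w')+\sqrt{L\epsilon}\,\|w-w'\|\}. \tag{5}$$
Call $\mathcal N$ *global* if $|\langle\nabla f(x),w\rangle|\le(1+(f(x)-f^*)/\epsilon)\,\mathcal N(w)$ for all $x,w$.

With $\mathcal P$ denoting orthogonal projection, define the inactive widths and two effective dimensions:
$$\omega_j=\min_{\dim\mathcal A=j}\mathbb E\,\mathcal N(\mathcal P_{\mathcal A^\perp}Z),\qquad D=1+\min_{0\le j\le P}\Big\{j+\frac{R\omega_j}{\epsilon}\Big\},\qquad K=1+\min_{0\le j\le P}\Big\{j+\frac{R^2\omega_j^2}{\epsilon^2}\Big\}.$$
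Both dimensions are at most $P+1$, and $K\le D^2$.

Under (3), apply (5) to $\mathcal N_0(w)=\sqrt{w^\top Ww}$. The resulting norm is global, because $\|\nabla f\|^2\le2L(f-f^*)$. For every $j$ it satisfies
$$\omega_j\le\tau_j,\qquad\omega_0\le\sqrt{jL\epsilon}+\tau_j. \tag{6}$$

$$\ast\ \ast\ \ast$$

Section 2 gives the algorithms and states that the tolerable error is $\epsilon/D$ up to logarithms. Section 3 works out the floor in terms of eigenvalues and compares it with (2). Section 4 discusses limitations. All proofs are in the technical report.

## 2. Methods

### 2.1. Active Covariance Evolution Search (ACES)

Freezing the inactive variables is what produces $R\tau_j$ in (2). ACES instead samples from a Gaussian whose shape it learns. The Gaussian may become narrow in active directions while remaining wide in the others, where a long step is needed to see past the errors.

The ingredients have several sources.

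- The random embedding follows [17, 19].
- Learning a Gaussian with a damped covariance step, analyzed by a log-determinant, comes from the online Newton methods [2, 6, 11].
- The exponential update driven by comparisons comes from natural evolution strategies [7].
- Gaussian averages of a monotone transform of $f$ were used for localization in [12].

We add a cubic correction to the step direction, and a potential that charges only for directions in which the Gaussian is too wide.

> **Algorithm 1: ACES**
>
> **Input:** $x^{(0)}$, $R$, positive integers $k,d,\ell,h,m$, and a mode, either *adaptive* (with $h=1$) or *frozen*.
>
> Set $\lambda=1/(400d\ell)$, $\eta=c_2h/(k\ell^2)$ and $T=\lceil C_3kd^2\ell^4/h^2\rceil$, with absolute constants $c_2,C_3$. Set $\alpha=\lambda$ in adaptive mode and $\alpha=0$ in frozen mode.
>
> Draw $\Phi\in\mathbb R^{P\times k}$ with independent $N(0,1/k)$ entries, and put $x(y)=x^{(0)}+10R\Phi y$. A *reading* at $y\in\mathbb R^k$ is the median of $2\ell+1$ averages, each of $m$ evaluations at $x(y)$.
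>
> Start from $\mu=0$ and $B=\sqrt{\lambda/d}\,I_k$. Repeat $T$ times:
>
> 1. Draw independent $Z,Z'\sim N(0,I_k)$. Take readings $Y$ at $\mu+BZ$ and $Y'$ at $\mu+BZ'$.
> 2. Set $s=\operatorname{sign}(Y-Y')$ if $\|Z\|^2\le k\ell$, and $s=0$ otherwise.
> 3. Set $H=ZZ^\top-I$ and $u=\big(1-\alpha(\|Z\|^2-k-1)\big)Z$.
> 4. Set $\tilde B=Be^{-\eta s\alpha H}$ and $\tilde\mu=\mu-\eta s\tilde Bu$.
> 5. With $A=(\tilde B\tilde B^\top)^{-1}$, set $\mu=(A+I/T)^{-1}A\tilde\mu$ and $B=(A+I/T)^{-1/2}$.
>
> **Output:** $\hat x=x(y)$, where $y$ had the smallest reading.

**ACES Theorem 1.** *Assume (i.)–(iii.), and let $\mathcal N$ be any sensitivity norm of $f$. In each case below there are inputs $k,d,\ell,h,m$ and a mode, depending only on $P,\kappa,D,K$ and $\sigma/\epsilon$, for which ACES uses at most $M_\epsilon$ evaluations and achieves $f(\hat x)-f^*\le\epsilon/2$ with probability at least $0.9$.*

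*(a) The errors satisfy $\beta\le c\,\epsilon/(D\ell_0^3)$, and*
$$M_\epsilon=CKD^2\ell_0^7\,(1+\sigma^2/\epsilon^2).$$

*(b) The norm $\mathcal N$ is global, $\beta\le c\,\epsilon/(\sqrt{K\kappa}\,\ell_0^2)$, and*
$$M_\epsilon=CK\kappa\,\ell_0^5\,(1+K\sigma^2/\epsilon^2).$$

**Remark.** Part (a) is the main result. Part (b) is, up to logarithms, the bound of [13] with $P$ replaced by $K$. We include it to retain the rate in (2) when $\kappa$ is small.

The tolerance in part (a) is the best possible.

**Optimality Theorem 2.** *Let $\mathcal N\le\sqrt{L\epsilon}\,\|\cdot\|$ be any seminorm with $R\max_{\|w\|=1}\mathcal N(w)\ge6\epsilon$. Let $M\ge1$, and suppose*
$$\beta\ge C\epsilon\log^2(2P)\log(2M)/D.$$
*For every randomized method making $M$ evaluations, there exist:*

- *an orthogonal matrix $U$;*
- *a function $f$ satisfying (i.) and $|\langle\nabla f(x),w\rangle|\le\mathcal N(U^\top w)$ for all $x,w$;*
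- *a fixed error function with $|b(x)|\le\beta$,*

*such that, given the values $f+b$, the method's error exceeds $\epsilon$ with probability at least $1/2$.*

**Remark.** Some condition on $\max\mathcal N$ is needed, since $x^{(0)}$ is already accurate when $R\max_{\|w\|=1}\mathcal N(w)\le\epsilon$. Together, the theorems show that a sensitivity norm of unknown orientation lowers the floor only through an active subspace and the width left outside it.

### 2.2. Fully Automated ACES (FACES)

The inputs of ACES need only be correct within a factor of two, so a standard grid search removes them.

> **Algorithm 2: FACES**
>
> **Input:** $x^{(0)}$, $R$ and a budget $M$. Set $n=2(1+\lfloor\log_2M\rfloor)^5$.
>
> Consider both modes and all powers of two $k,d,\ell,h,m\le M$. Run ACES for each setting that costs at most $M/(2n)$ evaluations. Evaluate each output $\lfloor M/(2n)\rfloor$ more times.
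>
> **Output:** the candidate with the smallest average.

**FACES Corollary 3.** *In either case of Theorem 1, if $M\ge CM_\epsilon\log^{10}(2M)$, then FACES has error at most $\epsilon$ with probability at least $0.8$.*

## 3. Results

Fix $q_1\ge\dots\ge q_P\ge0$. Let $\mathcal F$ be the class of functions satisfying (i.) and (3) for some $W$ with these eigenvalues. Define
$$\mathcal E(\beta)=\min_{0\le j\le P}\Big\{\min\big(j\beta,\ (jLR^2\beta^2)^{1/3}\big)+\sqrt{\beta R\tau_j}\Big\}.$$

**Spectral Corollary 4.** *Let $\epsilon\le\min\{R\sqrt{q_1}/6,\ LR^2/36\}$. If $\epsilon\ge C\ell_0^3\,\mathcal E(\beta)$, then Theorem 1(a) applies to every $f\in\mathcal F$. If $\epsilon\le c\,\mathcal E(\beta)/(\ell_0^2\log(2M))$, then no method with $M$ evaluations guarantees error $\epsilon$ on $\mathcal F$ with probability above $1/2$.*

**Example 1. (The range covered by FAASTARS)** Let $\beta=0$, $j\ge1$ and $\epsilon\ge j\sigma+R\tau_j$. By (6), $D,K\le j+2$. The better part of Theorem 1 then uses
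$$\tilde O\big(j\min\{\kappa,\ j^2\}\big)$$
evaluations, with no burn-in and no hypothesis on $\delta$. Bound (2) requires $M_{\mathcal A}+O(j\kappa)$. Theorem 1 also reaches every smaller $\epsilon$, where (2) gives nothing.

**Example 2. (Decaying eigenvalues)** Let $q_i=i^{-2}$ and $R=1$, so that $\tau_j\le j^{-1/2}$, and let $P$ be large. The best floor in (2) has order $\sigma^{1/3}$. Annealing in the exact active subspace guarantees $j\beta+\sqrt{q_{j+1}}$, which is at best of order $\beta^{1/2}$. Taking $j\approx\beta^{-2/5}$ shows that ACES reaches $\tilde O(\beta^{3/5})$ without knowing the subspace.

**Example 3. (No decay)** Let $f$ satisfy (i.) and be a log-sum-exp smoothing of the maximum of $n$ affine functions with unit slopes $a_i$. If the slopes include an orthonormal basis, then (3) forces $\operatorname{tr}W^{-1}\le P$, so at least half the eigenvalues are at least $1/2$. Nevertheless, $\mathcal N_0(w)=\max_i|\langle a_i,w\rangle|$ gives $D\le1+R\sqrt{2\log(2n)}/\epsilon$.

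## 4. Conclusion and Discussion

We identified the noise floor, up to logarithms, for every sensitivity norm of unknown orientation, and attained it with a method that tunes itself. Table 1 compares the guarantees.

**Table 1.** Guarantees of derivative-free methods, without constants or logarithms.

| Method | $\epsilon$ must exceed | Evaluations |
|---|---|---|
| STARS [4], $\beta=0$ | $P\sigma$ | $P\kappa$ |
| FAASTARS [9], $\beta=0$ | $j\sigma+R\tau_j+\delta R\sqrt{q_1+\dots+q_j}$ | $M_{\mathcal A}+j\kappa$ |
| Annealing [3], $\sigma=0$ | $P\beta$ | $P^{4.5}$ |
| Obozov et al. [14] | $P\beta$ | $P^3G_0^2/\epsilon^2$ |
| Loginov et al. [13] | $\sqrt{P\kappa}\,\beta$ | $P\kappa(1+P\sigma^2/\epsilon^2)$ |
| ACES, adaptive | $D\beta$ (optimal) | $KD^2(1+\sigma^2/\epsilon^2)$ |
| ACES, frozen | $\sqrt{K\kappa}\,\beta$ | $K\kappa(1+K\sigma^2/\epsilon^2)$ |

We do not claim that the evaluation counts are optimal. For $\beta=0$ and $D\approx P$, the power of $P$ in the noise term is smaller in [14, Theorem 1]. As in [9], evaluations are allowed anywhere in $\mathbb R^P$, and ACES may query far from $x^{(0)}$, whereas [3, 14] handle constraints. Our constants are large, and we report no experiments.

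---

# Technical Report

The first part collects known facts. The second analyzes the loop of ACES in $\mathbb R^k$. The third verifies that the embedding meets the hypotheses of that analysis, and the fourth proves optimality.

Throughout, we translate and rescale so that $x^{(0)}=0$, $f^*=0$ and $R=\epsilon=1$. Then $L=\kappa$.

### A.1. Preliminaries

Let $n$ be a seminorm, and let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable.

**(P1)** If $X,X'$ are centered Gaussian vectors with $\operatorname{Cov}X\preceq\operatorname{Cov}X'$, then $\mathbb En(X)\le\mathbb En(X')$, by Jensen's inequality. Also, $n$ is Lipschitz with constant $\sqrt{\pi/2}\,\mathbb En(Z)$. Gaussian concentration therefore gives $\mathbb P(n(Z)>3t\,\mathbb En(Z))\le e^{-t^2}$ for $t\ge1$.

**(P2)** For a vector field $V$, put $\mathsf dV(z)=\langle V(z),z\rangle-\operatorname{div}V(z)$. Suppose $\psi$ and $V$ are locally Lipschitz and, with their derivatives, grow at most polynomially. Gaussian integration by parts gives $\mathbb E[\psi(Z)\,\mathsf dV(Z)]=\mathbb E\langle\nabla\psi(Z),V(Z)\rangle$.

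**(P3)** A polynomial $p$ of degree at most three satisfies $\|p(Z)\|_\ell\le\ell^{3/2}\|p(Z)\|_2$ for $\ell\ge2$, by hypercontractivity. Hölder's inequality then gives, for every event $F$,
$$\mathbb E[|p(Z)|\mathbf 1_F]\le e\,\ell^{3/2}\|p(Z)\|_2\,(\mathbb P(F)+e^{-\ell}).$$

**(P4)** (Araki [1].) For positive definite $X,Q$ and $\ell\ge1$, the eigenvalues of $(XQX)^\ell$ are log-majorized by those of $X^\ell Q^\ell X^\ell$. Since $\log(1+e^t)$ is convex in $t$,
$$\log\det(I+(XQX)^\ell)\le\log\det(I+X^\ell Q^\ell X^\ell).$$

**(P5)** (Chevet's inequality, in the form of [8].) If $\Phi$ has $k$ columns and independent $N(0,1/k)$ entries, then
$$\mathbb E\max_{\|y\|=1}n(\Phi y)\le\max_{\|w\|=1}n(w)+\mathbb En(Z)/\sqrt k.$$

**(P6)** (Pisier's $K$-convexity estimate [16, Chapters 2–3].) If $n$ is a norm on $\mathbb R^P$ with dual norm $n^*$, then every $P\times P$ matrix $S$ satisfies
$$\mathbb En^*(SZ)\le C\log(2P)\,\sup\{\operatorname{tr}(S^\top X):\mathbb En(XZ)\le1\}.$$

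### A.2. Convergence in the Reduced Variables

We choose absolute constants $c_1,c_2\le1$ and $C_3,C_4$, in that order. Let $g:\mathbb R^k\to[0,\infty)$ be convex and differentiable, let $\mathcal N'$ be a seminorm on $\mathbb R^k$, and let $\Gamma\ge1$. Suppose
$$k\le d^2,\qquad 1\le h\le d,\qquad\ell\ge C_4\log(2\Gamma d),$$
and put $\beta_0=c_1\lambda/\ell$. We assume:

**(H1)** Some $y^*$ with $\|y^*\|\le1$ satisfies $g(y^*+w)\le1/2$ whenever $\mathcal N'(w)\le1$.

**(H2)** Some subspace $\mathcal J$ of codimension at most $d/\ell$ satisfies $\mathbb E\mathcal N'(\mathcal P_{\mathcal J}Z)\le d$.

**(H3)** $\mathbb E\mathcal N'(Z)\le\Gamma$, and $g(y)\le\Gamma(1+\|y\|^2)$ for all $y$.

**(H4)** A reading at $y$ equals $g(y)+\zeta+b$, where $|b|\le\beta_0\max\{1,g(y)\}$. The $\zeta$ are identically distributed, each is independent of everything preceding it, and $\mathbb P(|\zeta|>1/(4h))\le e^{-\ell}$.

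**(H5)** In frozen mode, $\mathcal J=\mathbb R^k$ and $\log\max\{g,1\}$ is $(d/h)$-Lipschitz.

Define
$$\Theta=\ell^{-1/2}\big(\mathcal P_{\mathcal J}/d+\mathcal P_{\mathcal J^\perp}/\Gamma\big),\qquad v=B^{-1}(y^*-\mu),\qquad Q=B^\top\Theta^{-2}B.$$
In adaptive mode, let $J=\ell^{-1}\log\det(I+Q^\ell)$ and $S=(I+Q^\ell)^{-1}$. In frozen mode, let $J=0$ and $S=I$. Put $\Pi=I-S$. Our potential is
$$\Psi=\lambda^2\|v\|^2+\lambda J.$$

Initially $Q=I/400$ on $\mathcal J$ and $Q\preceq\Gamma^2I$ on $\mathcal J^\perp$. Hence $J\le k\,400^{-\ell}+(d/\ell)\log(1+\Gamma^2)\le d$. Also $\lambda^2\|v\|^2\le\lambda d$, so
$$\Psi_0\le2\lambda d. \tag{7}$$

We always have $SQS\preceq I$. In adaptive mode this follows from $t\le(1+t^\ell)^2$ for $t\ge0$. In frozen mode it holds because $BB^\top$ never increases. Thus $BS^2B^\top\preceq\Theta^2$, and (P1), (H2) and (H3) give
$$\mathbb E\mathcal N'(BSZ)\le\mathbb E\mathcal N'(\Theta Z)\le2/\sqrt\ell. \tag{8}$$

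The cubic correction in step 3 is chosen for the following identity. For the field
$$V(z)=(1+\alpha\langle v,z\rangle)(v-z)+Sz,$$
let $p=\mathsf dV$. Using $\operatorname{div}(\langle v,z\rangle z)=(k+1)\langle v,z\rangle$, we find
$$p(Z)=\langle u,v\rangle+\alpha v^\top Hv-\operatorname{tr}(\Pi H). \tag{9}$$

The next three lemmas concern one iteration, conditioned on the past, **from a state with $\Psi\le1/\ell$**. In such a state $\|v\|\le1/(\lambda\sqrt\ell)$. Also $\sqrt k\le1/(\lambda\ell)$ and $0\preceq\Pi\preceq I$. Gaussian moment bounds therefore give
$$\mathbb E\|u\|^2\le Ck,\qquad\|p(Z)\|_2+\|V(Z)\|_2\le C(\|v\|+\sqrt k)\le\frac{C}{\lambda\sqrt\ell}. \tag{10}$$

**ACES Lemma 5.** *The potential $\Psi^+$ after the iteration satisfies*
$$\mathbb E\Psi^+\le\Psi+2\eta\lambda^2\,\mathbb E[s\,p(Z)]+Ck\ell\eta^2\lambda^2+\lambda^2/T.$$

*Proof:* Let $\Delta=\eta s\alpha H$. Step 2 ensures $\|2\ell\Delta\|\le1$. Step 4 replaces $v$ by $\tilde v=e^\Delta v+\eta su$ and $Q$ by $e^{-\Delta}Qe^{-\Delta}$. For $|t|\le1$ we have $e^t\le1+t+t^2$ and $|e^t-1|\le2|t|$, so
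$$\|\tilde v\|^2\le\|v\|^2+2\eta s\big(\langle u,v\rangle+\alpha v^\top Hv\big)+8\|\Delta v\|^2+2\eta^2\|u\|^2.$$
In adaptive mode, (P4) and concavity of $\log\det$ give
$$\begin{aligned}\tilde J&\le\ell^{-1}\log\det\big(I+Q^{\ell/2}e^{-2\ell\Delta}Q^{\ell/2}\big)\\&\le J+\ell^{-1}\operatorname{tr}\big(\Pi(e^{-2\ell\Delta}-I)\big)\le J-2\operatorname{tr}(\Pi\Delta)+4\ell\operatorname{tr}(\Pi\Delta^2).\end{aligned}$$
By (9), in both modes the first-order terms change $\Psi$ by $2\eta\lambda^2s\,p(Z)$. For the remaining terms, use $\mathbb EH^2=(k+1)I$, $\lambda\|v\|\le1$, $\lambda\operatorname{tr}\Pi\le\lambda\ell J\le1$ and (10). Their expected contribution is at most $Ck\ell\eta^2\lambda^2$.

Step 5 decreases the covariance, so it does not increase $J$. The nonnegative quadratic $(y-\tilde\mu)^\top A(y-\tilde\mu)+\|y\|^2/T$ has Hessian $2(A+I/T)$ and is minimized at the new $\mu$. Evaluating it at $y^*$ shows that $\|v^+\|^2\le\|\tilde v\|^2+1/T$. $\blacksquare$

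To bound $\mathbb E[s\,p(Z)]$, we compare the readings with ideal ones. Let $G(z)=\max\{g(\mu+Bz),1\}$. Let $\bar\zeta$ be $\zeta$ clipped to $[-1/(4h),1/(4h)]$, and let $\vartheta$ be independent and uniform on $[-\beta_0,\beta_0]$. Put
$$Y_\circ=G(Z)+\bar\zeta+\vartheta,$$
and form an independent copy $Y_\circ'$ from the second reading in the same way. Since $\beta_0\le1/(4h)$,
$$G(Z)/2\le Y_\circ\le3G(Z)/2,\qquad|\log Y_\circ-\log G(Z)|\le1/h. \tag{11}$$
The variable $Y_\circ$ has a density $\rho\le1/(2\beta_0)$. Define
$$r=\int y\rho(y)^2\,dy.$$
This is also the integral of the squared density of $\log Y_\circ$.

**ACES Lemma 6.** *We have $\|G(Z)\|_2\le C\Gamma T/\lambda^2$ and $r\ge h/(4\ell)$.*

*Proof:* Step 5 keeps $\|B\|\le\sqrt T$, and $\mu+BZ=y^*+B(Z-v)$. The first bound follows from (H3).

By Cauchy–Schwarz, the second bound holds if $\log Y_\circ$ lies in some interval of length $\ell/h$ with probability at least $1/2$.

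In adaptive mode, Markov's inequality and (11) give $Y_\circ\in[1/2,\,3\mathbb EG]$ with this probability. For large $C_4$ we have $\log(6\mathbb EG)\le\ell$.

In frozen mode, $\|B\|\le1/d$, so $\log G$ is $(1/h)$-Lipschitz. By the Gaussian Poincaré inequality its variance is at most $h^{-2}$. Chebyshev's inequality and (11) give an interval of length $6/h$. $\blacksquare$

Call an iteration a *hit* if $g\le1$ at one of its two points, and let $a$ be the conditional probability of a hit. The next lemma rests on the fact that the progress and the damage done by the errors are both proportional to $r$.

**ACES Lemma 7.** $\ \mathbb E[s\,p(Z)]\le-h/(20\ell)+a/\beta_0$.

*Proof:* Call a term *negligible* if it is at most $C(\Gamma d\ell T/c_1)^Ce^{-c\ell}$. Since $T\le2C_3d^4\ell^4$, a large $C_4$ makes the finitely many negligible terms below sum to at most $1/(80\ell)$.

*The ideal comparison.* Let $s_\circ=\operatorname{sign}(Y_\circ-Y_\circ')$. Then $\mathbb E[s_\circ\mid Z]=\phi(G(Z))$, where $\phi(t)=\mathbb E\operatorname{sign}(t+\bar\zeta+\vartheta-Y_\circ')$. This function has the continuous derivative $\phi'(t)=2\mathbb E\rho(t+\bar\zeta+\vartheta)\in[0,1/\beta_0]$. By (11),
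$$\mathbb E[\phi'(G)G]=2\mathbb E[\rho(Y_\circ)G]\ge4r/3. \tag{12}$$

*A cutoff.* Let $n(z)=\lambda|\langle v,z\rangle|+\mathcal N'(BSz)$, and let $\chi$ be $2-4n$ clipped to $[0,1]$. By (8), $\mathbb En(Z)\le3/\sqrt\ell$. Hence (P1) gives $\mathbb P(\chi<1)\le e^{-c\ell}$ and $\|\nabla\chi\|\le1$. We have
$$p=\mathsf d(\chi V)+(1-\chi)p+\langle\nabla\chi,V\rangle.$$
The last two terms vanish almost everywhere on $\{\chi=1\}$. By (10) and Cauchy–Schwarz, their $L^1$ norms are negligible. So (P2) gives
$$\mathbb E[s_\circ p]\le\mathbb E[\chi\,\phi'(G)\langle\nabla G,V\rangle]+\text{negligible}.$$

*Convexity.* Suppose $\chi(z)>0$. Put $y=\mu+Bz$, $t=\alpha\langle v,z\rangle$ and $w=BSz/(1+t)$. Then $|t|\le1/2$, $\mathcal N'(w)\le1$ and $BV(z)=(1+t)(y^*+w-y)$. If $g(y)>1$, convexity and (H1) give
$$\langle\nabla G,V\rangle=(1+t)\langle\nabla g(y),\,y^*+w-y\rangle\le(1+t)\big(\tfrac12-g(y)\big)\le-G/4.$$
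On the set where $g(y)\le1$, we have $G=1$ and $\nabla G=0$ almost everywhere. That set contributes at most $a/\beta_0$ to the expectation in (12). The set $\{\chi<1\}$ contributes a negligible amount, by Lemma 6. Therefore
$$\mathbb E[s_\circ p]\le-r/3+a/(4\beta_0)+\text{negligible}. \tag{13}$$

*The actual comparison.* Suppose there is no hit, neither $\zeta$ is clipped, and $\|Z\|^2\le k\ell$. Then $|Y-Y_\circ|\le2\beta_0G\le4\beta_0Y_\circ$, and likewise for $Y'$. So $s\ne s_\circ$ forces $|\log Y_\circ-\log Y_\circ'|\le16\beta_0$. By Cauchy–Schwarz, this difference has density at most $r$. With (H4) and (P1), we obtain
$$\mathbb P(s\ne s_\circ)\le32\beta_0r+a+3e^{-c\ell}.$$
Now (P3), (10) and $\ell/\lambda=c_1/\beta_0$ give
$$\mathbb E[(s-s_\circ)p]\le Cc_1(r+a/\beta_0)+\text{negligible}.$$
Choose $c_1$ so that $Cc_1\le1/12$. Adding (13) gives $\mathbb E[sp]\le-r/4+a/\beta_0+1/(80\ell)$. Lemma 6 finishes the proof. $\blacksquare$

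**ACES Proposition 8.** *Under (H1)–(H5), the point with the smallest reading has $g\le2$ with probability at least $0.97$.*

*Proof:* Recall that $\eta=c_2h/(k\ell^2)$. For small $c_2\le c_1/2$, we have $2\eta\lambda^2/\beta_0\le\lambda d$. Whenever $\Psi\le1/\ell$, Lemmas 5 and 7 then give
$$\mathbb E\Psi^+\le\Psi-\frac{\eta\lambda^2h}{20\ell}+\lambda d\,a+\frac{\lambda^2}{T}.$$
Let $t^*$ be the first iteration that is a hit or ends with $\Psi>1/\ell$, and let $t^*=T$ if there is none. At most one hit occurs up to $t^*$, so the sum of the conditional hit probabilities up to $t^*$ has expectation at most $1$. Summing the display and using (7),
$$\mathbb E\Psi_{t^*}+\frac{\eta\lambda^2h}{20\ell}\,\mathbb Et^*\le4\lambda d=\frac1{100\ell}.$$
Thus $\mathbb P(\Psi_{t^*}>1/\ell)\le0.01$. Also $\mathbb Et^*\le32000\,kd^2\ell^4/(c_2h^2)\le T/100$ for large $C_3$, so $\mathbb P(t^*=T)\le0.01$. A hit therefore occurs with probability at least $0.98$.

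Except with probability $2Te^{-\ell}\le0.01$, every $|\zeta|$ is at most $1/4$. A point with $g\le1$ then reads at most $5/4+\beta_0$. A point with $g>2$ reads more than $7/4-2\beta_0$, which is larger. $\blacksquare$

### A.3. ACES and FACES Convergence

*Proof of Theorem 1:* Put $g(y)=4f(10\Phi y)$ and $\mathcal N'(w)=160\,\mathcal N(\Phi w)$. ACES only compares readings, so we may multiply them by $4$. Choose the inputs by rounding the following numbers up to powers of two:

- $k=2\cdot1600^2K$, $\ \ell=C\ell_0$, and $m=1+25600h^2\sigma^2$;
- in case (a), adaptive mode with $h=1$ and $d=D\ell$;
- in case (b), frozen mode with $h=\sqrt K$ and $d=32000\sqrt{K\kappa}$.

Let $\Gamma=10^5\kappa P$. If the constant in $\ell$ is large, then $\ell\ge16000$, and the conditions $k\le d^2$, $h\le d$ and $\ell\ge C_4\log(2\Gamma d)$ hold. We check the five hypotheses.

*(H1).* Take a subspace attaining the minimum in $K$, and let $\mathcal A'$ be its span with $x^*$. Then $n=\dim\mathcal A'\le K$, and $\mathbb E\mathcal N(\mathcal P_{\mathcal A'^\perp}Z)\le\sqrt K$ by (P1). Let $\bar y$ be the least-norm solution of $\mathcal P_{\mathcal A'}\Phi\bar y=x^*$. The mean of the inverse Wishart distribution gives
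$$\mathbb E\|\bar y\|^2=\frac{k\|x^*\|^2}{k-n-1}\le2.$$
Given $\mathcal P_{\mathcal A'}\Phi$, the vector $\Phi\bar y-x^*$ is centered Gaussian with covariance $\|\bar y\|^2\mathcal P_{\mathcal A'^\perp}/k$. Hence $\mathbb E\mathcal N(\Phi\bar y-x^*)\le\sqrt{2K/k}\le1/1600$.

Set $y^*=\bar y/10$. Except with probability $0.03$, we have $\|y^*\|\le1$ and $\mathcal N(10\Phi y^*-x^*)\le1/16$. If $\mathcal N'(w)\le1$, then $\mathcal N(10\Phi(y^*+w)-x^*)\le1/8$. By (4) and convexity, $f\le1/8$ at $10\Phi(y^*+w)$, so $g(y^*+w)\le1/2$.

*(H2).* For a fixed subspace $\mathcal A$, let $\mathcal J=\ker(\mathcal P_{\mathcal A}\Phi)$, which has codimension at most $\dim\mathcal A$. Given $\mathcal P_{\mathcal A}\Phi$ and $Z$, the vector $\Phi\mathcal P_{\mathcal J}Z$ is centered Gaussian with covariance $\|\mathcal P_{\mathcal J}Z\|^2\mathcal P_{\mathcal A^\perp}/k$. By Markov's inequality, except with probability $0.01$ over $\Phi$,
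$$\mathbb E_Z\,\mathcal N'(\mathcal P_{\mathcal J}Z)\le16000\,\mathbb E\mathcal N(\mathcal P_{\mathcal A^\perp}Z).$$
In case (a), take $\mathcal A$ attaining the minimum in $D$. In case (b), take $\mathcal A=\{0\}$ and use $\omega_0\le\min_j\{\sqrt{j\kappa}+\omega_j\}\le2\sqrt{K\kappa}$.

*(H3).* Except with probability $0.01$, $\|\Phi\|_F^2\le100P$. Both bounds then follow from $\mathcal N\le\sqrt\kappa\,\|\cdot\|$ and $f(x)\le\kappa\|x-x^*\|^2/2$.

*(H4).* Let $\zeta$ be the median of the $2\ell+1$ averages of the variables $4\xi_n$. By Chebyshev's inequality, each average exceeds $1/(4h)$ in absolute value with probability at most $0.01$. So $\zeta$ does so with probability at most $2^{2\ell+1}100^{-\ell-1}\le e^{-\ell}$. Averages and medians are $1$-Lipschitz in the maximum norm, so $|b|\le4\beta\max\{1,g\}$. The hypothesis on $\beta$ gives $4\beta\le\beta_0$.

*(H5).* In case (b), (P5) gives $\mathbb E\max_{\|y\|=1}\mathcal N(\Phi y)\le3\sqrt\kappa$. Where $g\ge1$, the global property gives $|\langle\nabla\log g,w\rangle|\le50\,\mathcal N(\Phi w)$. Except with probability $0.01$, the Lipschitz constant is therefore at most $15000\sqrt\kappa\le d/h$.

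Proposition 8 now gives $f(\hat x)\le1/2$ with probability at least $0.91$. The number of evaluations is $2T(2\ell+1)m\le M_\epsilon$. $\blacksquare$

**Remark.** If a $j$-dimensional subspace $\tilde{\mathcal A}$ is supplied, as in the last phase of FAASTARS, condition (3) is unnecessary. Suppose $f(\mathcal P_{\tilde{\mathcal A}}x^*)\le1/16$. Replace $10\Phi$ by an orthonormal basis of $\tilde{\mathcal A}$. Since $\sqrt f$ is $\sqrt{\kappa/2}$-Lipschitz, (H1) holds with $\mathcal N'=8\sqrt\kappa\,\|\cdot\|$. Proposition 8 applies in adaptive mode with $\mathcal J=\{0\}$ and $d=j\ell$, and in frozen mode with $h=\lceil\sqrt j\,\rceil$ and $d=\lceil8h\sqrt\kappa\,\rceil$. Both bounds of Theorem 1 then hold with $D=K=j$.

*Proof of Corollary 3:* There are at most $n$ settings, so the budget is respected. The inputs chosen above are powers of two and do not exceed the cost of their run. That run is therefore performed, and it yields a candidate with $f\le1/2$ with probability at least $0.9$.

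By Chebyshev's inequality, the random part of every final average is at most $1/8$ in absolute value, except with probability $256n^2\sigma^2/M\le0.1$. Also $\beta\le1/8$. So the good candidate averages at most $3/4$, while any candidate with $f>1$ averages more than $3/4$. $\blacksquare$

### A.4. Optimality of the Noise Floor

We hide a descent direction behind a radial function that is altered only where queries are unlikely to land. This device is due to Risteski and Li [18]. The additional work is to make it smooth and to fit it inside an arbitrary norm.

We may assume that $\mathcal N$ is a norm, by working in the orthogonal complement of its kernel. This does not decrease $D$. Let $\Lambda=\max_{\|w\|=1}\mathcal N(w)\in[6,\sqrt\kappa]$. The minimum of the dual norm $\mathcal N^*$ on the unit sphere is $1/\Lambda$; let the unit vector $e_0$ attain it. Put $D'=c_5D/\log^2(2P)$, where $c_5$ is a small absolute constant.

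**Optimality Lemma 9.** *If $D>2$, there is a subspace $F$ containing $e_0$, of dimension $m\ge D'$, with $\mathbb E\mathcal N^*(\mathcal P_FZ)\le m/D'$.*

*Proof:* Consider the convex sets of matrices
$$\mathcal X_1=\{X:\mathbb E\mathcal N(XZ)\le D/8\},$$
$$\mathcal X_2=\{X:\tfrac12(X+X^\top)\succeq I-A\text{ for some }A\succeq0\text{ with }\operatorname{tr}A\le D/8\}.$$
Suppose $X$ lies in both. At most $D/4$ eigenvalues of $A$ exceed $1/2$. On the span of the other eigenvectors, $\|Xw\|\ge\|w\|/2$. So at most $D/4$ singular values of $X$ are below $1/2$, and $XX^\top\succeq\mathcal P_{\mathcal A^\perp}/4$ for some $\mathcal A$ of dimension at most $D/4$. By (P1), $\mathbb E\mathcal N(\mathcal P_{\mathcal A^\perp}Z)\le D/4$. This gives $D\le1+D/2$, a contradiction.

Hence some matrix $S$ of operator norm one separates the two sets:
$$0\le\sup_{\mathcal X_1}\operatorname{tr}(S^\top X)\le\inf_{\mathcal X_2}\operatorname{tr}(S^\top X).$$
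The set $\mathcal X_2$ is closed under adding antisymmetric or positive semidefinite matrices. So $S$ is symmetric and positive semidefinite, and the infimum is at most $\operatorname{tr}S-D/8$. With (P6), this gives
$$\operatorname{tr}S\ge D/8,\qquad\mathbb E\mathcal N^*(SZ)\le C\log(2P)\operatorname{tr}S/D.$$

Let $1=s_1\ge s_2\ge\cdots$ be the eigenvalues of $S$. Some index $i$ satisfies $is_i\ge\operatorname{tr}S/(1+\log P)$. Let $F_0$ be the span of the top $i$ eigenvectors. For small $c_5$ we get $i\ge2D'$ and, by (P1),
$$\mathbb E\mathcal N^*(\mathcal P_{F_0}Z)\le\mathbb E\mathcal N^*(SZ)/s_i\le i/(2D').$$
Take $F=(F_0\cap e_0^\perp)\oplus\mathbb Re_0$. Its dimension is $m\ge i$, and $\mathbb E\mathcal N^*(\mathcal P_FZ)\le i/(2D')+1\le m/D'$. $\blacksquare$

*Proof of Theorem 2:* Put $t=\sqrt{2\log(8M+8)}$ and $\nu=624t^2/D'$. The hypothesis gives $\beta\ge4\nu$. Let $\operatorname{hub}(z)=\max_{|w|\le1}\{wz-w^2/2\}$ be the Huber function.

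*The case $\nu>1$.* Take $f_\pm(x)=4\operatorname{hub}(\langle e_0,x\rangle\mp1)$. Both satisfy the requirements with $U=I$. Both are within $4\le\beta$ of their average, which the oracle may therefore report. At every point one of them has error at least $2$, which proves the claim.

*The construction for $\nu\le1$.* Now $D>2$. Take $F$ from Lemma 9, and set $\gamma=D'/(12t\sqrt m)$. Let $U$ be a uniformly random orthogonal map of $F$, extended by the identity, and let $\theta=Ue_0$. Define
$$\mathcal W=\{w\in F:\ \|w\|\le1,\ \ \mathcal N^*(\gamma U^\top w)\le\tfrac12,\ \ \gamma\langle w,\theta\rangle\le1\},$$
$$\varphi(x)=\max_{w\in\mathcal W}\{\gamma\langle w,x\rangle-\tfrac12\|w\|^2\}.$$
The function $\varphi$ is convex. Its gradient is $\gamma$ times the projection of $\gamma x$ onto $\mathcal W$, so it is $\gamma^2$-Lipschitz and has norm at most $\gamma$.

For $a\in\mathbb R^3$, let $\operatorname{smax}(a)$ be the maximum of $\langle p,a\rangle-\|p\|^2/2$ over probability vectors $p$. It is convex, and its gradient is a probability vector that is $1$-Lipschitz in $a$. Moreover $\operatorname{smax}(a)\ge\max_ia_i-1/2$, with equality when the largest entry leads the others by at least $1$. Set
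$$f_U(x)=\operatorname{smax}\big(\varphi(x)-5,\ -4\langle\theta,x\rangle,\ -3\big),$$
$$f_0(x)=\operatorname{smax}\big(\operatorname{hub}(\gamma\|\mathcal P_Fx\|)-5,\ 0,\ -3\big).$$

*Typical points.* Call $x$ *typical* if $\mathcal P_Fx=0$, or if $u=\mathcal P_Fx/\|\mathcal P_Fx\|$ satisfies
$$\mathcal N^*(\gamma U^\top u)\le\tfrac12\qquad\text{and}\qquad|\langle u,\theta\rangle|\le t/\sqrt m.$$
For fixed $x$, the vector $U^\top u$ is uniform on the sphere of $F$. The length of $\mathcal P_FZ$ is independent of its direction and is at least $\sqrt m/2$ with probability at least $1/2$. So, by (P1), the first condition fails with probability at most
$$2\,\mathbb P\big(\mathcal N^*(\mathcal P_FZ)>3tm/D'\big)\le2e^{-t^2}.$$
By the standard bound on spherical caps, the second fails with probability at most $2e^{-t^2/2}$. Thus a fixed point is atypical with probability at most $1/(2M+2)$. Since the first condition holds for some unit vector, we also learn that $\gamma\le\Lambda/2$.

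*The function $f_U$ is admissible.* It is convex. Its gradient is a convex combination of $\nabla\varphi$, $-4\theta$ and $0$, so $\mathcal N^*(U^\top\nabla f_U)\le1$. By the chain rule, the gradient is Lipschitz with constant
$$\gamma^2+(\gamma^2+16)\le\Lambda^2\le\kappa.$$
Finally, $\varphi(\theta)\le1$, so $f_U(\theta)=-7/2$. This is the global minimum, and $\|\theta\|=1$.

*Typical points hide $U$.* Let $x$ be typical and $z=\gamma\|\mathcal P_Fx\|$. If $z=0$, then $f_U(x)=f_0(x)$. Otherwise $m\ge D'$ shows that the segment from $0$ to $u$ lies in $\mathcal W$, so $\varphi(x)=\operatorname{hub}(z)$. Also $4|\langle\theta,x\rangle|\le\nu z/13$.

If $z\ge13$, the first entry is at least $z-11/2\ge z/2+1$. It leads by at least $1$ in both functions, and $f_U(x)=f_0(x)$. If $z<13$, then $|f_U(x)-f_0(x)|\le\nu\le\min\{1,\beta\}$.

Let the oracle for $f_U$ report $f_0(x)$ at typical points and $f_U(x)$ elsewhere. When the method is run on $f_0$, its $M$ queries and its output are independent of $U$. They are all typical with probability at least $1/2$, and in that case its run on the oracle for $f_U$ is identical. Since $f_0\ge-1/2$, the output has $f_U\ge-3/2$, an error of at least $2$. Averaging over $U$ gives a fixed $U$ for which this happens with probability at least $1/2$. $\blacksquare$

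*Proof of Corollary 4:* Let $D_q=\min_j\{\min(j,\sqrt{j\kappa})+\tau_j\}$, which is at least $1$. Comparing terms shows that
$$\mathcal E(\beta)\le1\ \Rightarrow\ \beta D_q\le2,\qquad\beta D_q\le1\ \Rightarrow\ \mathcal E(\beta)\le2,\qquad\mathcal E(t\beta)\le t\,\mathcal E(\beta)\ \text{ for }t\ge1. \tag{14}$$
By (6), every $f\in\mathcal F$ has a sensitivity norm with $D\le2D_q$. The first claim follows from (14).

For the second claim, take $\mathcal N(w)^2=\sum_i\min(q_i,\kappa)w_i^2$. The functions that Theorem 2 produces for this seminorm belong to $\mathcal F$. Ky Fan's principle and concavity of the square root give
$$\omega_j\ge\sqrt{2/\pi}\;\bar\tau_j,\qquad\text{where }\ \bar\tau_j^2=\sum_{i>j}\min(q_i,\kappa).$$
Let $n$ be the number of $q_i$ exceeding $\kappa$. For $j\ge n$, we have $j+\bar\tau_j=j+\tau_j\ge D_q$. For $j<n$, one of $j$ and $n-j$ is at least $n/2$, so
$$j+\bar\tau_j\ge\max\big\{\tfrac12\min(n,\sqrt{n\kappa}),\ \tau_n\big\}\ge D_q/3.$$
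Hence $D\ge cD_q$. By (14), the hypothesis of the second claim implies the condition on $\beta$ in Theorem 2. $\blacksquare$
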